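# Exponential Speed-up of Distributed Stochastic Dual Coordinate Ascent with Logarithmically Many Random Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhu, Jin and Lin (2013) suggested, from a partial analysis and experiments, that practical distributed stochastic dual coordinate ascent (DisDCA) converges at roughly the rate $(1-\frac{1}{c+n/K})^{mT}$. Here $n$ examples are spread over $K$ machines, $c$ is the condition number, and each of $T$ rounds makes $m$ updates per machine. We study this exponential speed-up in $m$ for $\ell_2$-regularized problems with smooth convex losses and data in the unit ball.

On a single partition the speed-up can fail for every $m$, even if the partition is random. We prove that it holds, for $m\le n/K$ and up to a constant in the exponent, when the run passes through $O(\log(1/\epsilon))$ independent random partitions. The updates are unchanged, and nothing is assumed about the dimension or the correlations of the data. We also show that two alternating random partitions give $O((1+c^2K/n)\log(1/\epsilon))$ rounds in expectation, provided $n\ge K^2\ln K$ and the local problems are solved accurately.

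## 1 Introduction

A distributed optimizer can do a great deal of local work in the time it takes to communicate once. The basic question is how many rounds of communication this work can replace. DisDCA (Yang, 2013) lets every machine update $m$ dual variables between two communications. Its naive variant needs $O((c+\frac{n}{mK})\log\frac1\epsilon)$ rounds, so $m$ does not reduce the term $c$. Its practical variant uses each update immediately and is much faster in experiments.

Yang et al. (2013) proved that the practical variant, with a modified step size, gains exponentially in $m$ when different machines hold orthogonal data. For general data they obtained the rate $(1-\frac1{c+n/K})^{mT}$ multiplied by unspecified factors. These factors come from the drift between local and global models, and bounding them was left open. Ma et al. (2015) later identified practical DisDCA as an instance of CoCoA+, a successor of CoCoA (Jaggi et al., 2014), and proved linear convergence. Their worst-case bound remains linear in $c$ for every $m$, as does that of Zheng et al. (2017) without acceleration. Takáč et al. (2015) observed that the CoCoA+ analysis shows no gain over mini-batch updates.

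This paper shows that the obstacle is the continued use of one partition. For the $\ell_2$ regularizer, smooth losses and data in the unit ball, we prove the following.

- With $O(\log\frac1\epsilon)$ independent random partitions, practical DisDCA needs $O\big(\frac{c+n/K}{\min\{m,\,n/K\}}\log\frac1\epsilon\big)$ rounds (Theorem 2). For $m\le n/K$ this is the suggested rate, up to a constant in the exponent. When $c=m=n/K$, it improves the earlier bounds by a factor of order $c$.
- With one random partition, high accuracy can require $\Omega(c\log\frac1\epsilon)$ rounds whatever $m$ is (Theorem 3).
- Two alternating random partitions give $O((1+c^2K/n)\log\frac1\epsilon)$ rounds when $n\ge K^2\ln K$ and $m$ is large enough (Theorem 4).

The main tool is a bound on the drift in terms of the progress made in the same round. It holds for every even partition and every $m$.

Repartitioning has been proposed before. Ioannou et al. (2019) used it to speed up a multi-core solver. Mendler-Dünner and Lucchi (2020) analyzed block-diagonal preconditioning with a new partition in every iteration, and expressed the rate through an eigenvalue of the expected preconditioned matrix. Our bounds are explicit, cover finitely many local updates, and need few partitions.

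Small round counts are also known for primal methods on randomly placed data (Shamir et al., 2014; Hendrikx et al., 2020). In particular, Lee et al. (2017) obtain $\tilde O(1+\sqrt{cK/n})$ rounds by variance reduction with additionally sampled data; see also Jin et al. (2025). Our results concern the dual method, for which the known worst-case guarantees did not improve with the local sample size.

## 2 DisDCA: one partition versus several

Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$. Let each loss $\phi_i:\mathbb R\to[0,\infty)$ be convex with an $L$-Lipschitz derivative. The primal and dual objectives are
$$P(w)=\frac1n\sum_i\phi_i(x_i\cdot w)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,$$
where $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. The optimal solutions satisfy $w^*=w(\alpha^*)$ and $\alpha_i^*=-\phi_i'(x_i\cdot w^*)$. There are $K\ge2$ machines. These assumptions hold throughout, and we write
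$$c=\frac L\lambda,\qquad \rho=\frac{cK}{n},\qquad \sigma=\frac1{Ln}.$$

A partition is a map $\pi:[n]\to[K]$. It is *even* if every part has $n/K$ examples. Let $N$ be the size of its largest part and put $\tau=N(1+\rho)$. For an even partition, $\tau=c+n/K$.

> **One round of practical DisDCA on the partition $\pi$**
>
> 1. Every machine $k$ sets $u_k=w(\alpha)$.
> 2. Every machine repeats the following $m$ times. It draws one of its examples $i$ uniformly, with replacement, and computes
> $$\delta=\arg\max_\delta\ -\phi_i^*(-\alpha_i-\delta)-\delta\,x_i\cdot u_k-\frac{K\|x_i\|^2}{2\lambda n}\delta^2 .$$
> It then sets $\alpha_i\leftarrow\alpha_i+\delta$ and $u_k\leftarrow u_k+\frac K{\lambda n}\delta x_i$.
> 3. The machines compute $\frac1K\sum_ku_k$, which equals the new $w(\alpha)$.

We start from $\alpha^0=0$ and denote the iterate after $t$ rounds by $\alpha^t$. The partition may change between rounds. To use $R$ partitions, one can store $R$ copies of the data in advance. A change of partition then sends one scalar $\alpha_i$ per example to its next machine. Random partitions are always drawn independently of the data.

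It is convenient to minimize
$$F(\alpha)=-D(\alpha)=\sum_ih_i(\alpha_i)+\tfrac12\|\alpha\|_Q^2,\qquad h_i(y)=\frac{\phi_i^*(-y)}n,\quad Q_{ij}=\frac{x_i\cdot x_j}{\lambda n^2},$$
where $\|v\|_Q^2=v^\top Qv$. Put $\epsilon(\alpha)=F(\alpha)-F(\alpha^*)$ and $\epsilon_t=\epsilon(\alpha^t)$. Each $h_i$ is $\sigma$-strongly convex, so
$$\epsilon(\alpha)\ge\tfrac\sigma2\|\alpha-\alpha^*\|^2+\tfrac12\|\alpha-\alpha^*\|_Q^2. \tag{1}$$
Every bound on $\epsilon_t$ also bounds the duality gap, by the following standard inequality, which is proved in the appendix:
$$P(w(\alpha))-D(\alpha)\le(1+c)\,\epsilon(\alpha). \tag{2}$$

For a partition $\pi$, define $A_{ij}=KQ_{ij}\mathbf 1[\pi(i)=\pi(j)]$ and $B=A-Q$. Then $A_{ii}\le\rho\sigma$, and
$$\|v\|_B^2=\frac K{\lambda n^2}\sum_{k=1}^K\Big\|\sum_{\pi(i)=k}v_ix_i-\frac1K\sum_iv_ix_i\Big\|^2. \tag{3}$$
Thus $0\preceq B\preceq A$. The seminorm $\|v\|_B$ measures how unevenly the machines contribute to $\sum_iv_ix_i$.

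A round that starts at $\alpha$ works on the CoCoA+ surrogate (Ma et al., 2015), which can be written as
$$M(\beta)=F(\beta)+\tfrac12\|\beta-\alpha\|_B^2 .$$
The quadratic part of $M$ has the block-diagonal Hessian $A$, and its $i$-th partial derivative is $x_i\cdot u_{\pi(i)}/n$. Hence $M$ separates over machines, and step 2 minimizes $M$ exactly along coordinate $i$.

For reference, here is the known guarantee.

**Theorem 1** (Ma et al., 2015). *On any fixed even partition, practical DisDCA reaches $\mathrm E\,\epsilon_T\le\epsilon$ within*
$$T=O\Big(\Big(1+\frac{c+n/K}m\Big)(1+c)\log\frac{\epsilon_0}\epsilon\Big)$$
*rounds.*

**Remark:** The factor $1+c$ can be refined to $1+\rho\max_k\|X_k\|^2$, where $X_k$ is the data matrix of machine $k$. In either form it does not decrease with $m$.

## 3 Analysis of DisDCA with Independent Partitions

The following is our main result.

**Theorem 2.** *Let $K$ divide $n$, let $m\ge1$, and put $\bar m=\min\{m,n/K\}$. Run practical DisDCA on independent, uniformly random even partitions.*

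*(a) If the partition is changed every $T_0=\lceil 1+\frac{c+n/K}m+\frac{12cK}{n}\rceil$ rounds, then*
$$\mathrm E\,\epsilon_T\le0.9^{\lfloor T/T_0\rfloor}\epsilon_0\le\frac{10}9\exp\Big(-\frac{\bar m\,T}{130\,(c+n/K)}\Big)\epsilon_0 .$$
*In particular, $\lceil10\ln(\epsilon_0/\epsilon)\rceil$ partitions suffice to reach $\mathrm E\,\epsilon_T\le\epsilon$.*

*(b) If the partition is changed in every round, then*
$$\mathrm E\,\epsilon_T\le\Big[\Big(1-\frac1{c+n/K}\Big)^m+\frac{cK}n\Big]^T\epsilon_0 .$$

**Remark:** For $m\le n/K$, the exponential bound in (a) depends only on the total number $mT$ of local updates. The machines can therefore communicate once per pass over their data and keep the guarantee they would have when communicating after every update. Part (b) is stronger when $c\ll n/K$ and $m$ is large. With $T=1$ it bounds the error of one-communication DisDCA on a random partition.

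The idea of the proof is that DisDCA can be slow only if $\|\alpha-\alpha^*\|_B$ is large. This quantity is small for a partition drawn independently of $\alpha$. It can then grow only in rounds that also reduce the error. By the time a partition has become unfavorable, a constant fraction of the error is gone.

### 3.1 Proof

The proof has three steps: bounding the gain of one local update, bounding the drift within a round, and following one partition for $T_0$ rounds. The lemmas are proved in the appendix.

Fix a partition and a starting point $\alpha$ with $F(\alpha)<\infty$. Let $\beta^j$ be the dual vector after every machine has made $j$ updates, so that $\beta^0=\alpha$. The surrogate gain $G_j=M(\beta^0)-M(\beta^j)$ is nondecreasing in $j$. The true decrease in the round is
$$F(\alpha)-F(\beta^m)=G_m+\tfrac12\|\beta^m-\alpha\|_B^2. \tag{4}$$
In particular, $\epsilon_t$ never increases. Let $\Delta$ denote the expectation of (4) over the local samples.

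**Step 1: one update.** The first lemma applies the SDCA argument of Shalev-Shwartz and Zhang (2013) to $M$, keeping a quadratic term that we need below.

**Lemma 1.** *For every partition and every $z$ with $F(z)<\infty$,*
$$\mathrm E[G_{j+1}-G_j\mid\beta^j]\ge\frac1\tau\Big(M(\beta^j)-M(z)+\tfrac12\|\beta^j-z\|_A^2\Big).$$

Dropping the last term and iterating gives
$$\mathrm E\,M(\beta^m)-M(z)\le(1-1/\tau)^m\big(M(\alpha)-M(z)\big). \tag{5}$$

Now keep that term, take $z=\alpha^*$, and write $e=\alpha-\alpha^*$. We have
$$M(\beta^j)-M(\alpha^*)=\epsilon(\alpha)-G_j-\tfrac12\|e\|_B^2$$
and, since $A\succeq B\succeq0$,
$$\|\beta^j-\alpha^*\|_A^2\ge\|e\|_B^2+2e^\top B(\beta^j-\alpha).$$
The two terms $\|e\|_B^2$ cancel, leaving
$$\tau\,\mathrm E[G_{j+1}-G_j]\ge\epsilon(\alpha)-\mathrm E\,G_j+\mathrm E\,e^\top B(\beta^j-\alpha). \tag{6}$$
Here $e^\top B(\beta^j-\alpha)=\frac1n\sum_ie_i\,x_i\cdot(u_{\pi(i)}-w(\beta^j))$. This drift term plays the role of the remainder $R^{t,j}$ of Yang et al. (2013).

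**Step 2: the drift.** Identity (4) controls the drift at the end of a round. The next lemma controls its average during the round.

**Lemma 2.** *If the partition is even, or if $m\ge N$, then*
$$\frac1m\sum_{j=0}^{m-1}\mathrm E\|\beta^j-\alpha\|_B^2\le6\Delta .$$

Average (6) over $j$, use $\mathrm E\,G_j\le\Delta$, and apply the Cauchy–Schwarz inequality. Under the hypothesis of Lemma 2, this yields the key inequality
$$\epsilon(\alpha)\le\Big(1+\frac\tau m\Big)\Delta+\sqrt{6\Delta}\;\|\alpha-\alpha^*\|_B. \tag{7}$$

**Step 3: one partition.**

**Lemma 3.** *For a fixed $\alpha$ and a uniformly random even partition, $\mathrm E\|\alpha-\alpha^*\|_B^2\le2\rho\,\epsilon(\alpha)$.*

Consider the $T_0$ rounds spent on one partition. Condition on their starting point, whose error we call $\eta$. We may assume $\eta>0$. Number these rounds $0,\dots,T_0-1$, and let $\alpha^t$ be the point at which round $t$ starts. Expectations now include the choice of the partition.

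Let $\delta_t$ be the expected decrease in round $t$, and define $\theta$ by $\sum_t\delta_t=\theta\eta$. By (4), $\mathrm E\|\alpha^{t+1}-\alpha^t\|_B^2\le2\delta_t$. Lemma 3 and the triangle inequality in $L^2$ give, for each of these rounds,
$$\big(\mathrm E\|\alpha^t-\alpha^*\|_B^2\big)^{1/2}\le\sqrt{2\rho\eta}+\sum_{s<t}\sqrt{2\delta_s}\le\sqrt{2\rho\eta}+\sqrt{2T_0\theta\eta}.$$

Choose a round $t$ with $\delta_t\le\theta\eta/T_0$. Its expected starting error is at least $(1-\theta)\eta$. Taking expectations in (7), applying Cauchy–Schwarz and dividing by $\eta$, we get
$$1-\theta\le\frac{1+\tau/m}{T_0}\,\theta+\sqrt{\frac{12\rho\,\theta}{T_0}}+\sqrt{12}\,\theta\le(1+\sqrt{12})\,\theta+\sqrt\theta .$$
This is false for $\theta\le0.1$. Each partition therefore multiplies the expected error by at most $0.9$, which proves the first inequality in (a). Since $\tau/\bar m\ge1+\rho$, we have $T_0\le2+12\rho+\tau/m\le13\tau/\bar m$. The second inequality follows.

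For (b), use $F\le M$ and (5) with $z=\alpha^*$:
$$\mathrm E\,\epsilon(\beta^m)\le(1-1/\tau)^m\epsilon(\alpha)+\tfrac12\|\alpha-\alpha^*\|_B^2 .$$
Averaging over the partition with Lemma 3 completes the proof. ∎

### 3.2 Two consequences

Inequality (7) also improves Theorem 1 on a fixed partition, turning its product into a sum.

**Corollary 1.** *Fix any even partition, and let*
$$\Gamma=\max_{v\ne0}\frac{\|v\|_B^2}{\sigma\|v\|^2+\|v\|_Q^2}.$$
*Then $\Gamma\le\rho\max_k\|X_k\|^2\le c$, and*
$$\mathrm E\,\epsilon_T\le\Big(1-\frac1{2+2(c+n/K)/m+12\Gamma}\Big)^T\epsilon_0 .$$

*Proof.* The bound on $\Gamma$ follows from $B\preceq A$. By (1), the last term of (7) is at most $\sqrt{12\Gamma\Delta\,\epsilon(\alpha)}\le6\Gamma\Delta+\epsilon(\alpha)/2$. Rearranging (7) gives the claim. ∎

Momentum was added to CoCoA+ by Ma et al. (2017). With exact local solves, it combines with Lemma 3 as follows. Starting from $z^0=\alpha^0$, put $\theta_t=2/(t+2)$ and
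$$y^t=(1-\theta_t)\alpha^t+\theta_tz^t,$$
$$\alpha^{t+1}=\arg\min_\beta\ F(\beta)+\tfrac12\|\beta-y^t\|_B^2,\qquad z^{t+1}=z^t+\frac{\alpha^{t+1}-y^t}{\theta_t}.$$
Each iteration takes one round.

**Corollary 2.** *Restart this iteration on an independent uniformly random even partition every $\lceil3\sqrt{cK/n}\,\rceil$ rounds. Then each partition at least halves the expected error. Hence $O((1+\sqrt{cK/n})\log\frac{\epsilon_0}\epsilon)$ rounds suffice.*

The proof is in the appendix.

## 4 Limits of the Speed-up

Both the change of partition and the cap $\bar m\le n/K$ in Theorem 2(a) are needed in general. Least squares already shows this.

**Theorem 3.** *Let $\phi_i(z)=\frac12(z-y_i)^2$, so that $L=1$. Let $K$ divide $n$, and let $m\ge1$ be arbitrary.*

*(a) Let $d=1$, $x_i=1$ and $\sum_iy_i=0$. Split $T$ rounds into $R$ consecutive stretches of fixed lengths, and use an independent uniformly random even partition in each. Then*
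$$\mathrm E\,\epsilon_T\ge\Big(\frac{K-1}{n-1}\Big)^Re^{-2T/c}\,\epsilon_0 .$$

*(b) Let the $x_i$ be orthonormal and let $c\le n$. Then a round on any even partition satisfies*
$$\mathrm E[\epsilon_{t+1}\mid\alpha^t]\ge\Big(1-\frac{4\bar m}{c+n/K}\Big)\epsilon_t .$$

**Remark:** By (a), reaching expected error $\epsilon$ on this example requires
$$T\ge\frac c4\ln\frac{\epsilon_0}\epsilon\qquad\text{or}\qquad R\ge\frac{\ln(\epsilon_0/\epsilon)}{2\ln(2n/K)}.$$
On one partition, the unspecified factors in the bound of Yang et al. (2013) can thus cancel the speed-up in the term $c$. If no partition is revisited, the number used in Theorem 2(a) is necessary up to a factor $O(\log(2n/K))$. By (b), the exponent in Theorem 2(a) is tight up to a constant whenever $c\le n$ and $\bar m\le(c+n/K)/8$.

*Proof.* (a) Here $w^*=0$ and $\alpha^*=y$. Put $e=\alpha-y$, and let $s_k$ be the mean of $e$ on machine $k$. An update of example $i$ on that machine has $\delta=-(e_i+u_k)/(1+\rho)$. It adds $\delta/N$ to $s_k$ and $c\delta/N$ to $u_k$.

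Each update therefore multiplies the expectation of $s_k+u_k$ by $q=\frac{N-1}{N+c}\in[0,1)$. A fraction $\frac1{1+c}$ of the change goes to $s_k$. After a round that starts with model $w$,
$$\mathrm E\,s_k^{\rm new}=s_k-\frac{1-q^m}{1+c}\,(s_k+w).$$
Let $\bar s$ be the mean of the $s_k$. Subtracting the average over $k$ shows that a round multiplies the expectation of $s_k-\bar s$ by a fixed number in $[\frac c{1+c},1]$. This number is at least $e^{-1/c}$.

Write $V(e)=\frac1n\sum_i(e_i-\bar s)^2$ and $V_\pi(e)=\frac1K\sum_k(s_k-\bar s)^2$, so that $V_\pi(e)\le V(e)$. By Jensen's inequality, a stretch of $t$ rounds multiplies the expectation of $V_\pi$ by at least $e^{-2t/c}$. At the start of a stretch, the variance formula for sampling without replacement gives $\mathrm E_\pi V_\pi(e)=\frac{K-1}{n-1}V(e)$. Chain these bounds over the stretches, and use $\epsilon(\alpha)\ge V(e)/2$, which holds with equality at $\alpha=0$.

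(b) The coordinates decouple. A coordinate that is sampled at least once has its error $\alpha_i-\alpha_i^*$ multiplied by $1-b$, where $b=\frac{1+c/n}{1+\rho}\le\frac2{1+\rho}$. This happens with probability at most $\bar m/N$. The error $\epsilon$ is proportional to $\|\alpha-\alpha^*\|^2$, so its expected relative decrease is at most $2b\bar m/N\le4\bar m/\tau$. ∎

## 5 Analysis of DisDCA with Two Partitions

Theorem 3(a) does not cover schedules that return to an earlier partition. We now show that such schedules can reach every accuracy quickly with only two copies of the data. The difficulty is that the iterate depends on both partitions, so Lemma 3 no longer applies.

**Theorem 4.** *Assume $n\ge K^2\ln K$. Draw partitions $a$ and $b$ by choosing all values $a(i),b(i)$ independently and uniformly from $[K]$. Let $N$ be the largest size of a part in either partition. Run practical DisDCA alternately on $a$ and $b$, with*
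$$m\ge N(1+cK/n)\ln(3+cK).$$
*For $0<\epsilon<\epsilon_0$, let $T_\epsilon$ be the first $t$ with $\epsilon_t\le\epsilon$. Then, for an absolute constant $C$,*
$$\mathrm E\,T_\epsilon\le C\Big(1+\frac{c^2K}n\Big)\Big\lceil\log_2\frac{\epsilon_0}\epsilon\Big\rceil .$$

**Remark:** For $c\le\sqrt{n/K}$, the number of rounds does not depend on the condition number. Up to logarithms, Shamir et al. (2014) obtained the same expression for DANE on quadratic objectives. Theorem 4 allows all smooth losses and has no dependence on $d$. It falls short of Theorem 2 in that it has $c^2$ in place of $c$ and needs a large $m$.

An exact local solve produces a dual vector that is determined by the $K$ local models. It is therefore enough to control all such vectors at once. The next lemma does so, in the spirit of the uniform gradient bounds of Foster et al. (2018). Let $\mathcal U$ be the set of $(u_1,\dots,u_K)\in(\mathbb R^d)^K$ with $\sum_k\|u_k\|^2\le K$.

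**Lemma 4.** *Let $\chi_1,\dots,\chi_n$ be fixed 1-Lipschitz functions with $\chi_i(0)=0$. In the setting of Theorem 4, the random variable*
$$Z=\max\Big\{\sum_i\chi_i(x_i\cdot u_{a(i)})\;x_i\cdot v_{b(i)}\ :\ u,v\in\mathcal U,\ \sum_kv_k=0\Big\}$$
*satisfies $\mathrm E\,Z^2\le C'nK$ for an absolute constant $C'$.*

*Proof of Theorem 4.* Fix a level $\eta>0$. Consider a round $t$ on partition $a$ with $\epsilon_{t-1}\le\eta$. Let $B$ and $B'$ be the matrices of $a$ and $b$, and put $\tau=N(1+\rho)$. Lemma 1, (5) and (7) remain valid with this upper bound on the value of $\tau$ for either partition.

*The exact local solution.* Let $\hat\alpha$ minimize the surrogate $M$ of this round, and let $\hat u_k$ be the corresponding local models. Optimality gives $\hat\alpha_i=-\phi_i'(x_i\cdot\hat u_{a(i)})$. The mean of the $\hat u_k$ is $w(\hat\alpha)$. By (3) and (1),
$$\frac\lambda K\sum_k\|\hat u_k-w^*\|^2=\|\hat\alpha-\alpha^*\|_Q^2+\|\hat\alpha-\alpha^{t-1}\|_B^2\le2\big(M(\hat\alpha)-F(\alpha^*)\big)\le2\eta .$$
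Put $r=\sqrt{2\eta/\lambda}$ and define the nonrandom functions
$$\chi_i(s)=\frac{\phi_i'(x_i\cdot w^*)-\phi_i'(x_i\cdot w^*+rs)}{Lr}.$$
Then $\hat\alpha_i-\alpha_i^*=Lr\,\chi_i(x_i\cdot u_{a(i)})$, where $u_k=(\hat u_k-w^*)/r$ defines a point of $\mathcal U$. By (3), every vector $e$ satisfies
$$\|e\|_{B'}=\frac1{n\sqrt\lambda}\max\Big\{\sum_ie_i\,x_i\cdot v_{b(i)}:\ v\in\mathcal U,\ \sum_kv_k=0\Big\}.$$
Hence $\|\hat\alpha-\alpha^*\|_{B'}^2\le W\eta$, where $W=2c^2(Z^2+Z'^2)/n^2$ and $Z'$ is $Z$ with $a$ and $b$ exchanged. The same $W$ serves for rounds on $b$. Lemma 4 gives $\mathrm E\,W\le4C'c^2K/n$.

*The actual iterate.* Condition on $a$ and $b$. By (5) with $z=\hat\alpha$ and the strong convexity of $M$,
$$\tfrac\sigma2\,\mathrm E\big[\|\alpha^t-\hat\alpha\|^2\mid\alpha^{t-1}\big]\le e^{-m/\tau}\eta .$$
The trace of $B'$ is at most $cK\sigma$, so $B'\preceq cK\sigma I$. By the choice of $m$,
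$$\mathrm E\big[\|\alpha^t-\alpha^*\|_{B'}^2\mid\alpha^{t-1}\big]\le(2W+4)\eta. \tag{8}$$

*Counting rounds.* Let $J_t=\mathbf 1[\eta/2<\epsilon_{t-1}\le\eta]$ and $I_t=J_t\mathbf 1[\epsilon_t>\eta/2]$. Sum over $1\le t\le T$ for an arbitrary $T$, and put $\nu=\mathrm E\sum_tJ_t$. Let $\Delta_t=\mathrm E[\epsilon_t-\epsilon_{t+1}\mid\alpha^t]$. Because the error never increases,
$$\mathrm E\sum_tI_t\ge\nu-1,\qquad \mathrm E\sum_tI_t\Delta_t\le\eta .$$
Since $m\ge\tau\ge N$, inequality (7) applies to round $t+1$ with $1+\tau/m\le2$. Multiply it by $I_t$, sum, and use Cauchy–Schwarz together with (8):
$$(\nu-1)\frac\eta2\le2\eta+\sqrt{6\eta}\,\sqrt{(2W+4)\eta\,\nu}.$$
It follows that $\nu\le106+48W$. Let $T\to\infty$, average over $a$ and $b$, and sum over the levels $\eta=2^{-j}\epsilon_0$ with $0\le j<\lceil\log_2(\epsilon_0/\epsilon)\rceil$. ∎

## 6 Conclusions and Open Problems

For $\ell_2$-regularized smooth losses and data in the unit ball, practical DisDCA has an exponential speed-up in $m$ up to one local pass, provided it uses logarithmically many independent random partitions. The data need not be orthogonal. One partition is not enough for high accuracy. When $c^2\le n/K$ and $n\ge K^2\ln K$, two partitions with accurate local solves already remove the condition number from the round count.

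Two questions remain. The first is whether a constant number of partitions gives the full rate of Theorem 2(a), for all smooth losses and all $m$. The second is whether the results extend to non-quadratic regularizers, for which the surrogate error is no longer a fixed quadratic form.

## Appendix

Write $M(\beta)=\sum_ih_i(\beta_i)+f(\beta)$, where $f$ is quadratic with Hessian $A$. Define
$$\psi_i(\beta,y)=h_i(y)-h_i(\beta_i)+\nabla_if(\beta)(y-\beta_i).$$
Replacing $\beta_i$ by $y$ changes $M$ by $\psi_i(\beta,y)+\frac{A_{ii}}2(y-\beta_i)^2$. An update of coordinate $i$ therefore gains
$$\gamma_i(\beta)=\max_y\Big\{-\psi_i(\beta,y)-\frac{A_{ii}}2(y-\beta_i)^2\Big\}\ge0. \tag{9}$$
We also have
$$\sum_i\psi_i(\beta,z_i)=M(z)-M(\beta)-\tfrac12\|z-\beta\|_A^2. \tag{10}$$

### Proof of Lemma 1

In (9), take $y=\beta_i+s(z_i-\beta_i)$ with $s=1/(1+\rho)$. Strong convexity of $h_i$ and $A_{ii}\le\rho\sigma$ give
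$$\gamma_i(\beta)\ge-s\,\psi_i(\beta,z_i)+\tfrac12\big(s(1-s)\sigma-s^2A_{ii}\big)(z_i-\beta_i)^2\ge-s\,\psi_i(\beta,z_i).$$
Gains on different machines add, because $M$ separates. Each coordinate is drawn with probability at least $1/N$, and $\gamma_i\ge0$. The expected gain is thus at least $\frac1N\sum_i\gamma_i(\beta^j)$. Now apply (10). ∎

### Proof of Lemma 2

We first consider one machine with $n_k\ge1$ examples. Until the last paragraph, $M$, $A$, $G_j$ and all vectors refer to its block. Let $\Lambda$ be the diagonal of $A$, and let $i_s$ be the coordinate updated in passing from $\beta^s$ to $\beta^{s+1}$.

We use the usual potential for coordinate descent (Lu and Xiao, 2015), with an earlier iterate as the comparison point, as in Shamir and Zhang (2013). An update exactly minimizes an $A_{ii}$-strongly convex function of one variable. So for every $z$,
$$M(\beta^{s+1})+\tfrac12\|\beta^{s+1}-z\|_\Lambda^2\le M(\beta^s)+\tfrac12\|\beta^s-z\|_\Lambda^2+\psi_{i_s}(\beta^s,z_{i_s}).$$
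Take $z=\beta^j$ and sum over $s=j,\dots,m-1$. Evaluate the expectation of the last term by (10), and use $M(\beta^j)-M(\beta^s)\le G_m$. This gives
$$\tfrac12\mathrm E\|\beta^m-\beta^j\|_\Lambda^2+\frac1{2n_k}\sum_{s=j}^{m-1}\mathrm E\|\beta^s-\beta^j\|_A^2\le\mathrm E[G_m-G_j]+\frac m{n_k}\mathrm E\,G_m. \tag{11}$$

*Case $m\ge n_k$.* Taking $j=0$ in (11) gives
$$\frac1m\sum_{s<m}\mathrm E\|\beta^s-\beta^0\|_A^2\le2\Big(\frac{n_k}m+1\Big)\mathrm E\,G_m\le4\,\mathrm E\,G_m. \tag{12}$$

*Case $m\le n_k$.* Here we compare $\beta^j$ with the end of the round. By (10),
$$\tfrac12\|\beta^m-\beta^j\|_A^2=-(G_m-G_j)-\sum_i\psi_i(\beta^j,\beta_i^m).$$
A summand vanishes unless $i$ is one of $i_j,\dots,i_{m-1}$. Bounding the remaining summands by (9) gives
$$\tfrac12\|\beta^m-\beta^j\|_A^2\le\sum_{s=j}^{m-1}\gamma_{i_s}(\beta^j)+\tfrac12\|\beta^m-\beta^j\|_\Lambda^2-(G_m-G_j).$$
For $s\ge j$, the index $i_s$ is uniform and independent of $\beta^j$. Hence $\mathrm E\,\gamma_{i_s}(\beta^j)=\mathrm E[G_{j+1}-G_j]$. Together with (11),
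$$\tfrac12\mathrm E\|\beta^m-\beta^j\|_A^2\le m\,\mathrm E[G_{j+1}-G_j]+\mathrm E\,G_m .$$
Averaging over $j$ gives
$$\frac1m\sum_{j<m}\mathrm E\|\beta^m-\beta^j\|_A^2\le4\,\mathrm E\,G_m. \tag{13}$$

*Summing over machines.* If $m\ge N$, then (12) holds on every machine, and the claim follows from $B\preceq A$ and $\mathrm E\,G_m\le\Delta$. Otherwise the partition is even, and (13) holds on every machine. Use $\|\beta^j-\alpha\|_B\le\|\beta^m-\alpha\|_B+\|\beta^m-\beta^j\|_A$ and $(x+y)^2\le3x^2+\frac32y^2$ to get
$$\frac1m\sum_{j<m}\mathrm E\|\beta^j-\alpha\|_B^2\le3\,\mathrm E\|\beta^m-\alpha\|_B^2+6\,\mathrm E\,G_m .$$
By (4), the right side equals $6\Delta$. ∎

### Proof of Lemma 3

Two distinct examples share a machine with probability $p/K$, where $p=\frac{n-K}{n-1}\in[0,1]$. Therefore
$$\mathrm E\,B=(K-p)\,\mathrm{diag}(Q)-(1-p)\,Q\preceq K\,\mathrm{diag}(Q)\preceq\rho\sigma I .$$
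Now apply (1). ∎

### Proof of Lemma 4

We use three standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018). Let $g_i$ be independent standard Gaussians.

- *Symmetrization.* Independent centered processes $Y_i$ satisfy $\mathrm E\sup|\sum_iY_i|^2\le2\pi\,\mathrm E\sup|\sum_ig_iY_i|^2$.
- *Sudakov–Fernique.* If one centered Gaussian process has $L^2$ increments no larger than those of another, its expected supremum is no larger.
- *Concentration.* An $\ell$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$.

The summands defining $Z$ are independent, and they are centered because $\sum_kv_k=0$. Hence $\mathrm E\,Z^2\le2\pi\,\mathrm E\,Y^2$, where
$$Y=\max_{u,v\in\mathcal U}\sum_ig_i\,\chi_i(x_i\cdot u_{a(i)})\,x_i\cdot v_{b(i)} .$$
No absolute value is needed, since $v$ can be replaced by $-v$. Condition on $a$ and $b$. Let $H$ be the largest number of examples that share a pair $(a(i),b(i))$.

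Let $\mathcal P$ be the set of positive integer vectors $p$ of length $K$ with $\sum_kp_k^2\le4K$. Such vectors have $\sum_kp_k\le2K$, so $|\mathcal P|\le\binom{2K}K\le4^K$. Every $u\in\mathcal U$ satisfies $\|u_k\|\le p_k$ for some $p\in\mathcal P$, namely $p_k=\lfloor\|u_k\|\rfloor+1$.

For $p,q\in\mathcal P$, let $Y_{p,q}\ge0$ be the maximum of the same sum over $\|u_k\|\le p_k$ and $\|v_k\|\le q_k$. Then $Y\le\max_{p,q}Y_{p,q}$, and
$$\sum_ip_{a(i)}^2q_{b(i)}^2\le S:=16K^2H .$$

On this domain, changing $(u,v)$ to $(u',v')$ changes the coefficient of $g_i$ by at most
$$q_{b(i)}\big|x_i\cdot(u_{a(i)}-u'_{a(i)})\big|+p_{a(i)}\big|x_i\cdot(v_{b(i)}-v'_{b(i)})\big| .$$
Apply Sudakov–Fernique with the comparison process
$$\sqrt2\sum_i\big(g_i'\,q_{b(i)}\,x_i\cdot u_{a(i)}+g_i''\,p_{a(i)}\,x_i\cdot v_{b(i)}\big),$$
where $g',g''$ are independent standard Gaussian vectors. This gives
$$\mathrm E_gY_{p,q}\le\sqrt2\sum_kp_k\Big(\sum_{a(i)=k}q_{b(i)}^2\Big)^{1/2}+\sqrt2\sum_kq_k\Big(\sum_{b(i)=k}p_{a(i)}^2\Big)^{1/2}\le\sqrt{8KS}.$$

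Each $Y_{p,q}$ is $\sqrt S$-Lipschitz in $g$. A union bound gives
$$\Pr{}_g\big(Y>\sqrt{8KS}+t\big)\le16^Ke^{-t^2/(2S)},$$
and integrating yields $\mathrm E_gY^2=O(KS)=O(K^3H)$.

Finally, $H$ is the maximum of $K^2$ binomial variables of mean $n/K^2$. Thus
$$\mathrm E\,H\le\ln\mathrm E\,e^H\le2\ln K+(e-1)\frac n{K^2}\le\frac{4n}{K^2},$$
and $\mathrm E\,Z^2=O(nK)$. ∎

### Proof of Corollary 2

We follow the standard argument (Tseng, 2008), which remains valid for a seminorm. Optimality of $\alpha^{t+1}$ gives, for every $z$,
$$F(\alpha^{t+1})+\tfrac12\|z-\alpha^{t+1}\|_B^2\le F(z)+\tfrac12\|z-y^t\|_B^2 .$$
Take $z=(1-\theta_t)\alpha^t+\theta_t\alpha^*$ and divide by $\theta_t^2$:
$$\frac{\epsilon_{t+1}}{\theta_t^2}+\tfrac12\|z^{t+1}-\alpha^*\|_B^2\le\frac{1-\theta_t}{\theta_t^2}\,\epsilon_t+\tfrac12\|z^t-\alpha^*\|_B^2 .$$
Since $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$, this telescopes to $\epsilon_T\le2\|\alpha^0-\alpha^*\|_B^2/(T+1)^2$. Here $\alpha^0$ is the point of the latest restart, which is independent of the new partition. By Lemma 3, the conditional expectation of the right side is at most $4\rho\,\epsilon(\alpha^0)/(T+1)^2$. This is at most $\epsilon(\alpha^0)/2$ when $T\ge3\sqrt\rho$. ∎

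### Proof of (2)

Let $w=w(\alpha)$ and $z_i=-\phi_i'(x_i\cdot w)$. The Fenchel–Young equality gives
$$P(w)-D(\alpha)=\sum_i\Big(h_i(\alpha_i)-h_i(z_i)+\tfrac1n(\alpha_i-z_i)\,x_i\cdot w\Big).$$
Since $Q\preceq c\sigma I$, for $s\in[0,1]$ we have
$$F(\alpha+s(z-\alpha))\le F(\alpha)-s\big(P(w)-D(\alpha)\big)-\tfrac\sigma2\big(s(1-s)-cs^2\big)\|z-\alpha\|^2 .$$
Take $s=1/(1+c)$ and bound the left side below by $F(\alpha^*)$. ∎
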